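# Ex-Post Pareto Optimal Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagering mechanisms elicit predictions by redistributing the money that participants stake. No deterministic one is at once individually rational, incentive compatible, budget balanced and Pareto optimal. Chen, Liu and Wang (2018) reconciled these properties by randomizing. They take Pareto optimality to mean that, of any two agents who disagree, one loses his whole wager with positive probability. This leaves room for profitable side bets once the mechanism's coins are known. We ask whether *every* draw of the coins can be Pareto optimal, and show that it can. For risk-neutral agents with immutable beliefs and fixed wagers, and for any finite number of outcomes, we construct a mechanism that has all of their properties, including strict incentive compatibility and exact budget balance. None of its draws admits a side bet from which all parties strictly gain. The construction rests on a clipped logarithmic score whose clipping levels depend on both bettors' reports. With three or more outcomes, no implementation of the two mechanisms of Chen et al. has this property. We also show that every mechanism with our properties must come close to a winner-take-all lottery at some reports.

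## 1 Introduction

In a wagering mechanism, each agent reports a prediction about an event and deposits a wager. When the outcome is known, the deposits are redistributed, so the principal learns the predictions at no cost. The weighted score wagering mechanisms (WSWM) of Lambert et al. (2008, 2015) are individually rational, strictly incentive compatible, budget balanced and sybilproof. Chen et al. (2014) modified them to remove arbitrage.

These mechanisms leave agents with money that they would like to bet against each other. Freeman et al. (2017) called a mechanism Pareto optimal if no profitable side bet remains. They proved that no deterministic mechanism combines this with individual rationality, weak incentive compatibility and weak budget balance.

Chen, Liu and Wang (2018) turned to randomization. Their main theorems state that two mechanisms, LWS and RP-SWME, satisfy eight properties, listed as (a)–(h) in Section 4. Their Pareto optimality, property (h), concerns only the support of the payoffs. For example, WSWM acquires it if, with probability $10^{-9}$, the reports are ignored and the pot is raffled off. On all other draws, every side bet that WSWM leaves open is still there.

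This paper asks for Pareto optimality on every draw. The mechanism may publish its coins before the event, and agents who see them should have no profitable side bet left. We call this *ex-post Pareto optimality*. A raffle that ignores the reports has this property but elicits nothing, so the difficulty is to combine it with strict incentives. Our main result, Theorem 2, does so in the model of Chen et al. (2018). For any numbers of agents and outcomes, our mechanism

- satisfies (a)–(h), with strict incentive compatibility and exact budget balance;
- is ex-post Pareto optimal;
- is sybilproof even when the fake identities make different reports;
- guarantees a truthful agent an expected gain, per unit wagered, of at least $1-\varepsilon$ times his wager-weighted mean squared total variation distance from the reports, for any chosen $\varepsilon>0$.

We first introduce *two-finalist mechanisms*, in which two randomly chosen agents divide the outcomes between them. This reduces the problem to finding a bounded, truthful, zero-sum bet between two agents that increases with their likelihood ratio. For binary events, a difference of proper scores will do. With three or more outcomes, no difference of bounded strictly proper scores works. We then construct a suitable bet by clipping the log-likelihood ratio.

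Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the properties. Sections 5 and 6 give the reduction and the main construction, and Section 7 gives two extensions. Section 8 compares our mechanism with the earlier ones and proves limits on further improvement. Section 9 concludes.

## 2 Related works

Proper scoring rules (Gneiting and Raftery, 2007) were made self-financing by Kilgour and Gerchak (2004) and Lambert et al. (2008). The double clinching auction (DCA) of Freeman et al. (2017) keeps weak incentive compatibility and gives up exact Pareto optimality. The parimutuel consensus mechanism (PCM) makes the opposite choice (Freeman and Pennock, 2018). Randomized payoffs have also been used for privacy (Cummings et al., 2016). Recent work studies endogenous wagers and relaxes budget balance (Luo et al., 2026). To our knowledge, no earlier wagering mechanism is both strictly incentive compatible and ex-post Pareto optimal.

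Freeman et al. (2024) showed that wagering is equivalent to allocating divisible goods. They also showed that, for two agents and under technical conditions, truthful nonwasteful mechanisms are differences of scores. Our bet is not smooth, and for three or more outcomes it is not of that form. Asking for some properties in expectation and others on every draw is familiar in fair division (Aziz et al., 2024; Bu and Tao, 2024).

We borrow several ideas. Paying scores as lottery tickets follows Witkowski et al. (2018) and Chen et al. (2018). Clipping a likelihood ratio at levels determined by the two distributions comes from the robust tests of Huber (1965). Our incentive proof decomposes a payoff into elementary bets, as Schervish (1989) does for scoring rules and Hagerty and Rogerson (1987) do for bilateral trade. The first step of Theorem 4 adapts the rent-counting argument of Myerson and Satterthwaite (1983). Theorem 5 is a variant of the dictatorship theorem of Schummer (1997).

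## 3 Preliminaries

There are $N\ge2$ risk-neutral agents and an event with outcomes $\mathcal X=\{0,\dots,M-1\}$, $M\ge 2$. Let $\Delta$ be the set of all distributions on $\mathcal X$. Agent $i$ has an immutable belief $p_i\in\Delta$, makes a report $\hat p_i\in\Delta$, and has an exogenous wager $w_i>0$. Accounts with zero wager are ignored. The *pot* is $W=\sum_i w_i$, and $v_i=w_i/W$.

For $p,q\in\Delta$ and $f\in\mathbb R^{\mathcal X}$, we write $p(S)=\sum_{x\in S}p(x)$ and $p\cdot f=\sum_x p(x)f_x$. The total variation distance is
$$\delta(p,q)=\sum_x\bigl(p(x)-q(x)\bigr)_+=\delta(q,p).$$

### 3.1 Scoring rules and score-based mechanisms

A scoring rule $s:\Delta\to[0,1]^{\mathcal X}$ is *strictly proper* if $p\cdot s(p)>p\cdot s(r)$ for all $r\ne p$. An example is the Brier rule $s_x(p)=1-\frac12\|p-e_x\|_2^2$. Under outcome $x$, WSWM gives agent $i$ the net payoff
$$w_i\sum_j v_j\bigl(s_x(\hat p_i)-s_x(\hat p_j)\bigr).\tag{1}$$

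LWS awards the whole pot by a lottery with expected net payoffs (1). RP-SWME partitions the agents at random into groups of two or three and adds zero-mean noise to the WSWM payoffs within each group.

## 4 Randomized wagering mechanisms

To discuss side bets made after the coins are seen, we must say what one draw pays under every outcome.

**Definition 1.** A *contract* is a matrix $A=(A_i(x))$ of nonnegative payoffs. Agent $i$'s net payoff under $x$ is $A_i(x)-w_i$. A *randomized wagering mechanism* maps reports and wagers to a distribution over contracts. We write $\bar\Pi_i(x)=\mathbb E[A_i(x)]-w_i$.

Chen et al. (2018) specify a payoff distribution separately for each outcome. An *implementation* of such a mechanism is any distribution over contracts with those marginals. Properties (a)–(h) below depend only on the marginals.

### 4.1 Desirable properties

The following are the properties of Chen et al. (2018). Each is required for all wagers and all reports of the other agents.

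**(a) Individual rationality (IR).** Each agent has a report with $p_i\cdot\bar\Pi_i\ge0$.

**(b) Incentive compatibility.** The report $p_i$ maximizes $p_i\cdot\bar\Pi_i$ (weak, WIC), or is its unique maximizer (strict, SIC).

**(c) Ex-post budget balance (EBB).** Always $\sum_iA_i(x)=W$ for every $x$.

**(d) Sybilproofness.** Dividing a wager among several accounts that repeat the same report does not raise the total expected net payoff under any outcome.

**(e) Anonymity** and **(f) neutrality.** The mechanism commutes with relabeling the agents and the outcomes, respectively.

**(g) No arbitrage.** For each agent there is an outcome under which his net payoff is negative with positive probability.

**(h) Pareto optimality.** Of any two agents with different reports, one loses his whole wager with positive probability under some outcome.

We add stronger forms of (d) and (h).

**(d\*) Strong sybilproofness.** An agent who divides his wager among accounts with *arbitrary* reports expects, under his belief, no more in total than from one truthful account.

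**Definition 2.** A *side bet* on a contract $A$ is a nonzero matrix $B$ with $\sum_iB_i(x)=0$ for all $x$ and $A+B\ge0$. It is *profitable* if $\hat p_i\cdot B_i>0$ for every $i$ with $B_i\neq0$.

**(h\*) Ex-post Pareto optimality.** At all reports and wagers, the contract drawn almost surely admits no profitable side bet.

Thus (h\*) applies the side-bet criterion of Freeman et al. (2017) to each draw. It implies (h), because two agents who disagree and hold money under every outcome can make a small bet on an outcome where their reports differ.

*Remark.* One could instead call a side bet profitable if nobody loses and somebody gains. For full-support reports this is equivalent, since the agent who gains can share a little of a positive transfer. For other reports, that version counts gifts under outcomes the giver deems impossible, and it conflicts with SIC and EBB. Indeed, let $N=M=2$ and $\hat p_2(1)=0$. Every full-support report of agent 1 must then win the pot under outcome 1. WIC makes his expected payoff under outcome 0 constant over those reports, so SIC fails.

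**Lemma 1.**

(i) *Suppose $A$ admits no profitable side bet and agents $i,j$ make full-support reports $p,q$. If $p(x)q(y)>p(y)q(x)$, then $A_j(x)=0$ or $A_i(y)=0$.*

(ii) *Suppose $A$ gives the whole pot to agent $i$ on a set $S$ of outcomes and to agent $j$ off $S$, where $i=j$ is allowed. If their reports $p,q$ satisfy $p(x)q(y)\ge p(y)q(x)$ for all $x\in S$ and $y\notin S$, then $A$ admits no profitable side bet.*

*Proof.* (i) Suppose both payoffs are positive, and choose $\theta$ with $q(x)/q(y)<\theta<p(x)/p(y)$. Let $j$ pay $i$ a small amount $\eta$ under $x$, and let $i$ pay $j$ the amount $\theta\eta$ under $y$. Both strictly gain.

(ii) Let $B$ be profitable. Every other agent $k$ holds nothing, so $B_k\ge0$. If $i=j$, or if one of $B_i,B_j$ is zero, then the remaining holder can only pay. He therefore takes no part, and $B=0$, a contradiction. So $i\neq j$ and both strictly gain.

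Put $\alpha(x)=B_j(x)\ge0$ for $x\in S$ and $\beta(y)=B_i(y)\ge0$ for $y\notin S$. Since $B_i+B_j\le0$, the two strict gains give
$$\sum_{y\notin S} p(y)\beta(y)>\sum_{x\in S} p(x)\alpha(x)\ge0,\qquad \sum_{x\in S} q(x)\alpha(x)>\sum_{y\notin S} q(y)\beta(y)\ge0 .$$
Multiplying, we get $\sum_{x,y}\alpha(x)\beta(y)\,[p(y)q(x)-p(x)q(y)]>0$. This contradicts the hypothesis. ∎

**Table 1.** Properties of wagering mechanisms.

| Mechanism | Budget balance | Incentive compatibility | Pareto optimal (h) | Ex-post Pareto optimal (h\*) |
|---|---|---|---|---|
| WSWM | Exact | Strict | No | No |
| DCA | Exact | Weak | No | No |
| PCM | Exact | No | Yes | Yes |
| LWS | Exact | Strict | Yes | Implementable only for $M=2$ |
| RP-SWME | Exact | Strict | Yes | Not implementable for $M\ge3$ |
| CLW (this paper) | Exact | Strict | Yes | Yes, for all $M$ |

## 5 Two-finalist wagering mechanisms

Lemma 1(ii) suggests selecting two agents and dividing the outcomes between them by a threshold on their likelihood ratio. The following object controls the threshold.

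**Definition 3.** A *duel rule* is a map $d:\Delta\times\Delta\to[-1,1]^{\mathcal X}$ that commutes with relabeling outcomes and is

- *antisymmetric:* $d(p,q)=-d(q,p)$;
- *ordered:* $p(x)q(y)>p(y)q(x)$ implies $d_x(p,q)\ge d_y(p,q)$;
- *proper:* $p\cdot d(r,q)\le p\cdot d(p,q)$ for all $p,q,r$.

It is *strictly proper* if the last inequality is strict whenever $r\ne p$.

> **Mechanism 1: Two-finalist mechanism**, for a fixed distribution over duel rules.
>
> 1. Independently draw a rule $d$, a threshold $T$ uniform on $[-1,1]$, and finalists $I,J$. Each finalist equals agent $i$ with probability $v_i$.
> 2. Publish the set $S=\{x: d_x(\hat p_I,\hat p_J)>T\}$.
> 3. Give the pot to $I$ if the outcome lies in $S$, and to $J$ otherwise.

Under each fixed outcome, this is a lottery mechanism in the sense of Chen et al. (2018). The common draw of $I$, $J$ and $T$ ties together the lotteries for different outcomes.

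**Theorem 1.** *Suppose the mean rule $\bar d=\mathbb E[d]$ is strictly proper. Then Mechanism 1 satisfies (a)–(h) with SIC, as well as (d\*) and (h\*). Moreover,*
$$\bar\Pi_i(x)=w_i\sum_jv_j\,\bar d_x(\hat p_i,\hat p_j).\tag{2}$$

*Proof.* Given $d,I,J$, the first finalist wins under $x$ with probability $\frac12(1+d_x(\hat p_I,\hat p_J))$. So agent $i$ wins under $x$ with probability
$$\sum_jv_iv_j\left[\frac{1+\bar d_x(\hat p_i,\hat p_j)}2+\frac{1-\bar d_x(\hat p_j,\hat p_i)}2\right]=v_i\Bigl(1+\sum_jv_j\bar d_x(\hat p_i,\hat p_j)\Bigr).$$
This gives (2). Antisymmetry gives $\bar d(q,q)=0$, so the term $j=i$ vanishes.

**(a), (b).** Under belief $p_i$, each remaining term of (2) is uniquely maximized by the truthful report. Its value is then at least $p_i\cdot\bar d(\hat p_j,\hat p_j)=0$.

**(c), (e), (f).** The pot is always paid out, and no step uses the names of agents or outcomes.

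**(d), (d\*).** Let agent $i$ use accounts with reports $r_l$ and wagers $\omega_l$, where $\sum_l\omega_l=w_i$. When (2) is summed over these accounts, the terms between two of them cancel by antisymmetry. The total is
$$\sum_l\omega_l\sum_{j\ne i}v_j\,\bar d(r_l,\hat p_j).$$
If every $r_l$ equals $\hat p_i$, this is the original $\bar\Pi_i$. In general, properness bounds its expectation under $p_i$ by that of one truthful account.

**(g), (h).** For $j\ne i$, with probability $v_j^2>0$ both finalists are $j$. Agent $i$ then loses his wager under every outcome.

**(h\*).** Let $p=\hat p_I$ and $q=\hat p_J$. For $x\in S$ and $y\notin S$ we have $d_x(p,q)>d_y(p,q)$. Since $d$ is ordered, $p(y)q(x)>p(x)q(y)$ is impossible. Lemma 1(ii) therefore applies to every draw. ∎

For $M=2$, take $d(p,q)=s(p)-s(q)$, where $s$ is strictly proper and treats the two labels symmetrically. Properness gives $(p(1)-q(1))(d_1-d_0)\ge0$, so $d$ is ordered. Then (2) equals (1), and we obtain an ex-post Pareto optimal implementation of LWS for binary events. For $M\ge3$ a different rule is needed, as Theorem 3 will show.

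## 6 Clipped-log wagering mechanisms

On full-support reports, $\ln(p(x)/q(x))$ is antisymmetric, ordered and proper, but it is unbounded. In this section we truncate it without losing the other three properties.

### 6.1 The clipped-log rule

Fix a parameter $c>0$.

**Step 1. Clipping levels.** For $t\ge1$ let
$$S_t(p,q)=\{x:p(x)>tq(x)\},\qquad G_t(p,q)=\sum_x\bigl(p(x)-tq(x)\bigr)_+-c(t-1).$$
As a function of $t$, $G_t$ is continuous, piecewise linear and strictly decreasing. It starts at $G_1=\delta(p,q)$ and tends to $-\infty$. Let $\lambda(p,q)\ge1$ be its unique zero.

**Step 2. One-sided scores.** Let
$$f_x(p,q)=\int_1^{\lambda(p,q)}\bigl(\mathbf 1[x\in S_t(p,q)]+c\bigr)\frac{dt}t .$$

**Step 3. The bet.** With $L_c=\ln(1+1/c)$, define
$$d^{\,c}(p,q)=\frac{f(p,q)-f(q,p)}{L_c}.$$

Writing $\lambda=\lambda(p,q)$ and $\mu=\lambda(q,p)$, we obtain the closed form
$$d^{\,c}_x(p,q)=\frac1{L_c}\left[\ln\max\Bigl\{\frac1\mu,\ \min\Bigl\{\frac{p(x)}{q(x)},\lambda\Bigr\}\Bigr\}+c\ln\frac\lambda\mu\right].\tag{3}$$
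Here $a/0=\infty$ for $a>0$, and $0/0=1$. The rule is antisymmetric and commutes with relabeling.

**Lemma 2.** *The rule $d^{\,c}$ is ordered and takes values in $[-1,1]$.*

*Proof.* Suppose $p(x)q(y)>p(y)q(x)$, so that $q(y)>0$. If $p(y)>tq(y)$, then $p(x)q(y)>tq(y)q(x)$, and so $p(x)>tq(x)$. Hence $f_x(p,q)\ge f_y(p,q)$. Exchanging $(p,x)$ with $(q,y)$ gives $f_y(q,p)\ge f_x(q,p)$. So $d^{\,c}$ is ordered.

Write $\delta=\delta(p,q)$. From $0=G_\lambda(p,q)\le\delta-c(\lambda-1)$ we get $\lambda\le1+\delta/c$. The set $S=S_1(q,p)$ has $q(S)-p(S)=\delta$ and $p(S)\le1-\delta$. Therefore
$$c(\mu-1)\ge q(S)-\mu p(S)\ge\delta-(\mu-1)(1-\delta),$$
which gives $\mu\ge(1+c)/(1+c-\delta)$. By (3),
$$L_c\,d_x^{\,c}\le(1+c)\ln\Bigl(1+\frac\delta c\Bigr)-c\ln\frac{1+c}{1+c-\delta}.$$
The derivative of the right side in $\delta$ is $\frac{1+c}{c+\delta}-\frac c{1+c-\delta}$, which is nonnegative on $[0,1]$. Its value at $\delta=1$ is $L_c$. So $d^{\,c}_x\le1$, and antisymmetry gives $d^{\,c}_x\ge-1$. ∎

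The next lemma is the main step. It writes $\delta$ as an integral in two ways, one for each side of the bet.

**Lemma 3.** *The rule $d^{\,c}$ is proper, and*
$$L_c\;p\cdot d^{\,c}(p,q)=\int_1^\infty G_t(p,q)_+\frac{dt}t+\int_1^\infty G_t(q,p)_+\frac{dt}{t^2}.\tag{4}$$
*If $r(x)\ne p(x)$ for some $x$ with $q(x)>0$, then $p\cdot d^{\,c}(r,q)<p\cdot d^{\,c}(p,q)$ for all sufficiently small $c>0$.*

*Proof.* For $P,Q\in\Delta$ and $S\subseteq\mathcal X$ put
$$g_t^{P,Q}(S)=P(S)+c-t\bigl(Q(S)+c\bigr).$$
Its maximum over $S$ is $G_t(P,Q)$, attained at $S_t=S_t(P,Q)$. Except at finitely many $t$,
$$\frac{d}{dt}G_t=-\bigl(Q(S_t)+c\bigr),\qquad\frac d{dt}\,\frac{G_t}t=-\frac{P(S_t)+c}{t^2}.$$
Integrating from $1$ to $\lambda(P,Q)$ gives
$$\delta(P,Q)=\int_1^{\lambda(P,Q)}\bigl(Q(S_t)+c\bigr)\,dt=\int_1^{\lambda(P,Q)}\bigl(P(S_t)+c\bigr)\frac{dt}{t^2}.\tag{5}$$

Consider an agent who believes $p$ and reports $r$ against $q$. Since $\delta$ is symmetric,
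$$L_c\;p\cdot d^{\,c}(r,q)=\bigl[p\cdot f(r,q)-\delta(r,q)\bigr]+\bigl[\delta(q,r)-p\cdot f(q,r)\bigr].$$
Use the first formula of (5) in the first bracket and the second formula in the second bracket. This yields
$$L_c\;p\cdot d^{\,c}(r,q)=\int_1^{\lambda(r,q)}g_t^{p,q}\bigl(S_t(r,q)\bigr)\frac{dt}t+\int_1^{\lambda(q,r)}g_t^{q,p}\bigl(S_t(q,r)\bigr)\frac{dt}{t^2}.\tag{6}$$
Setting $r=p$ gives (4).

In (6), the report only selects, for each $t$, either a set or no bet. The value of each option depends on $p$ and $q$ alone. Define the regret
$$R_t(P,Q;P',Q')=G_t(P,Q)_+-\mathbf 1[t<\lambda(P',Q')]\;g_t^{P,Q}\bigl(S_t(P',Q')\bigr)\ \ge0.$$
Subtracting (6) from (4),
$$L_c\;p\cdot\bigl(d^{\,c}(p,q)-d^{\,c}(r,q)\bigr)=\int_1^\infty R_t(p,q;r,q)\frac{dt}t+\int_1^\infty R_t(q,p;q,r)\frac{dt}{t^2}\ \ge0.\tag{7}$$
So $d^{\,c}$ is proper.

For strictness we use the following claim. *If, for some $x$, the numbers $P(x)-tQ(x)$ and $P'(x)-tQ'(x)$ have opposite signs and absolute values above $c(t-1)$, then $R_t(P,Q;P',Q')>0$.*

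To prove it, first let $t<\lambda(P',Q')$. The set $S_t(P',Q')$ either omits a positive term of $P-tQ$ or includes a negative one, so its value is below $G_t(P,Q)$. Now let $t\ge\lambda(P',Q')$. Then $G_t(P',Q')\le0$, so $P'(x)-tQ'(x)$ must be the negative number. Hence $P(x)-tQ(x)>c(t-1)$, and $R_t=G_t(P,Q)>0$. The claim follows.

Suppose $q(x)>0$ and $r(x)\neq p(x)$. Strictly between $p(x)/q(x)$ and $r(x)/q(x)$ there is a compact interval $K$ of positive length that lies in $(1,\infty)$ or in $(0,1)$.

- If $K\subset(1,\infty)$, then $p(x)-tq(x)$ and $r(x)-tq(x)$ have opposite signs and are bounded away from zero for $t\in K$.
- If $K\subset(0,1)$, the same holds for $q(x)-tp(x)$ and $q(x)-tr(x)$ when $1/t\in K$.

For all small $c$, the claim makes one integrand in (7) positive on an interval. ∎

**Lemma 4.** *For all $p,q$ we have $p\cdot d^{\,c}(p,q)\ge\bigl(1-(1+2c)^{-2}\bigr)\,\delta(p,q)^2$.*

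*Proof.* Let $S=S_1(p,q)$ and $\delta=\delta(p,q)$. Put
$$\alpha=p(S)+c,\quad\beta=q(S)+c,\quad\alpha'=1-p(S)+c,\quad\beta'=1-q(S)+c.$$
Then $\alpha-\beta=\beta'-\alpha'=\delta$. Also $G_t(p,q)\ge\alpha-t\beta$ and $G_t(q,p)\ge\beta'-t\alpha'$. So the right side of (4) is at least
$$\int_1^{\alpha/\beta}\frac{\alpha-t\beta}t\,dt+\int_1^{\beta'/\alpha'}\frac{\beta'-t\alpha'}{t^2}\,dt=\alpha\ln\frac\alpha\beta+\alpha'\ln\frac{\alpha'}{\beta'}.$$
Pinsker's inequality states that $a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge2(a-b)^2$ for $a,b\in(0,1)$. Since $\alpha+\alpha'=\beta+\beta'=1+2c$, the last display is at least $2\delta^2/(1+2c)$. Convexity of $1/t$ gives
$$L_c=\int_c^{c+1}\frac{dt}t\le\frac{1+2c}{2c(1+c)}.$$
Dividing yields the factor $4c(1+c)/(1+2c)^2=1-(1+2c)^{-2}$. ∎

### 6.2 Strict incentives and the mechanism CLW

Lemma 3 says nothing strict about misreports confined to outcomes that the opponent deems impossible. We handle these with a spherical score. Let $Z=\{x:q(x)=0\}$, and let $p_Z$ be $p$ with its entries outside $Z$ set to zero. Define $z(p,q)=p_Z/\|p_Z\|_2$, with $z(p,q)=0$ if $p_Z=0$. Put
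$$d^{\,0}(p,q)=z(p,q)-z(q,p).$$

**Lemma 5.** *The map $d^{\,0}$ is a duel rule. If $r\ne p$ and $r(x)=p(x)$ whenever $q(x)>0$, then $p\cdot d^{\,0}(r,q)<p\cdot d^{\,0}(p,q)$.*

*Proof.* The range, antisymmetry and invariance under relabeling are immediate. If $p(x)q(y)>p(y)q(x)$, then $p(x)>0$ and $q(y)>0$. Hence $z_x(q,p)=z_y(p,q)=0$, and $d^{\,0}_x\ge0\ge d^{\,0}_y$.

By Cauchy–Schwarz, $p\cdot z(r,q)\le\|p_Z\|_2=p\cdot z(p,q)$. Also $p\cdot z(q,r)\ge0=p\cdot z(q,p)$. So $d^{\,0}$ is proper. Under the last hypothesis, $r_Z$ and $p_Z$ are different nonnegative vectors with the same sum. They are therefore nonzero and not proportional, and Cauchy–Schwarz is strict. ∎

> **Mechanism 2: Clipped-log wagering mechanism (CLW)**, with parameter $\varepsilon\in(0,1)$.
>
> 1. With probability $1-\varepsilon/2$, set $c=1/\varepsilon$. With probability $\varepsilon/4$, draw $c$ uniformly from $(0,1)$. With probability $\varepsilon/4$, set $c=0$.
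> 2. Run Mechanism 1 with the rule $d^{\,c}$.

### 6.3 Properties of CLW

**Theorem 2 (main theorem).** *Fix $\varepsilon\in(0,1)$. For all $M\ge2$, $N\ge2$ and positive wagers, CLW satisfies (a)–(h) with strict incentive compatibility. It is also strongly sybilproof and ex-post Pareto optimal. Whatever the others report, a truthful agent has*
$$p_i\cdot\bar\Pi_i\ \ge\ (1-\varepsilon)\,w_i\sum_{j}v_j\,\delta(p_i,\hat p_j)^2.\tag{8}$$

*Proof.* By Lemmas 2, 3 and 5, every $d^{\,c}$ with $c\ge0$ is a duel rule. Fix $q$ and $r\ne p$. If $r$ and $p$ differ on the support of $q$, then by Lemma 3 the misreport $r$ is strictly worse for all small $c>0$. Otherwise, by Lemma 5, it is strictly worse for $c=0$. Both events have positive probability, so $\bar d$ is strictly proper. Theorem 1 now gives every property except (8).

For every $c\ge0$ we have $p\cdot d^{\,c}(p,q)\ge p\cdot d^{\,c}(q,q)=0$. For $c=1/\varepsilon$, Lemma 4 gives $p\cdot d^{\,c}(p,q)\ge(1-\varepsilon/2)\delta(p,q)^2$. Thus
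$$p\cdot\bar d(p,q)\ge(1-\varepsilon/2)^2\delta(p,q)^2\ge(1-\varepsilon)\delta(p,q)^2,$$
and (2) gives (8). ∎

No budget-balanced mechanism satisfies (8) for all wagers with a constant above 1. To see this, take two agents whose beliefs have disjoint supports. Agent 1 can win at most $w_2$, while $w_1v_2\to w_2$ as $w_1\to\infty$.

## 7 Extensions of CLW

### 7.1 Noisy ground truth

The surrogate mechanisms of Chen et al. (2018) can settle on a noisy observation of the outcome, and so can CLW. Suppose we observe only $\tilde X$. Suppose the matrix $C_{xy}=\Pr[\tilde X=y\mid X=x]$ is commonly known and has linearly independent rows.

Run CLW on the event $\tilde X$ with reports $\hat p_iC$. Agent $i$'s belief about $\tilde X$ is $p_iC$, and the map $p\mapsto pC$ is injective, so truthful reporting remains strictly optimal. Theorem 2 applies with contracts and side bets written on $\tilde X$, and with $\delta(p_iC,\hat p_jC)$ in (8).

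### 7.2 Fair division

Following Freeman et al. (2024), take equal wagers, read outcomes as indivisible goods, and read reports as additive valuations normalized to sum to one. Each contract of CLW then allocates all the goods.

The resulting mechanism is strictly truthful in expectation. It is envy-free in expectation, because by (2) and properness
$$p_i\cdot(\bar\Pi_i-\bar\Pi_k)=\frac{w_i}N\sum_jp_i\cdot\bigl(\bar d(p_i,p_j)-\bar d(p_k,p_j)\bigr)\ge0.$$
When all values are positive, no realized allocation is Pareto dominated, even by a fractional allocation. This follows from (h\*) and the remark in Section 4.1.

## 8 Evaluation

We evaluate CLW analytically, first for efficiency and then for the randomness it uses.

### 8.1 Comparison of efficiency

**Example.** Two agents with equal wagers report $p=(0.6,0.2,0.2)$ and $q=(0.4,0.1,0.5)$. Under LWS with the Brier rule, agent 1 wins with probability $0.5475$ under outcome 0 and $0.5225$ under outcome 1. So in any implementation he sometimes holds the pot under outcome 0 while agent 2 holds it under outcome 1. He can then pay $3\eta$ under outcome 0 in exchange for $10\eta$ under outcome 1, and each agent gains $0.2\eta$.

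In contrast, (3) with $c=1$ has $\lambda=6/5$ and $\mu=5/4$, and gives $d^{\,1}\approx(0.204,\,0.204,\,-0.381)$. This bet never separates outcomes 0 and 1.

The failure is not special to the Brier rule. Call an EBB mechanism *score-based* if there is a strictly proper $s$ with values in $[0,1]$ such that
$$\bar\Pi_1=\kappa\,\bigl(s(p)-s(q)\bigr)$$
whenever agent 1 reports $p$ and all others report $q$. Here $\kappa>0$ depends only on the wagers. WSWM, LWS, RP-SWME and their mixtures are score-based. For two agents they have $\kappa=w_1v_2$.

**Theorem 3.**

(i) *If $M\ge3$, no implementation of a score-based mechanism is ex-post Pareto optimal, for any $N\ge2$ and any positive wagers.*

(ii) *For every scoring rule $s$ with values in $[0,1]$, there are $p\ne q$ with*
$$p\cdot\bigl(s(p)-s(q)\bigr)\le\frac{4}{\lfloor\log_2M\rfloor}\,\delta(p,q)^2.$$

*Proof.* (i) Suppose (h\*) holds. All reports in this proof have full support. Let agent 1 report $p$ and the others report $q$, with $p(x)/p(y)>q(x)/q(y)$. By Lemma 1(i) and EBB, almost surely $A_1(y)=0$ or $A_1(x)=W$. In both cases $A_1(x)\ge A_1(y)$. Writing $h_{xy}=s_x-s_y$ and taking expectations, we get
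$$\frac{p(x)}{p(y)}>\frac{q(x)}{q(y)}\quad\Longrightarrow\quad h_{xy}(p)\ge h_{xy}(q).\tag{9}$$

Let $m_{xy}$ be the supremum of $h_{xy}$ over full-support reports, which is finite. By (9), $h_{xy}(q^n)\to m_{xy}$ whenever $q^n(x)/q^n(y)\to\infty$.

Fix distinct outcomes $x,y,z$. Given $q$, form $q^n$ by dividing $q(z)$ by $n$ and renormalizing. This preserves the ratio of the entries at $x$ and $y$, and
$$h_{xy}(q^n)=h_{xz}(q^n)-h_{yz}(q^n)\longrightarrow m_{xz}-m_{yz}.$$
Given any $p$, choose $q$ once with a smaller ratio $q(x)/q(y)$ than $p$ has, and once with a larger one. Applying (9) to $p$ and $q^n$ shows that $h_{xy}(p)=m_{xz}-m_{yz}$.

So every $h_{xy}$ is constant, and all entries of $s(p)-s(q)$ are equal. For $p\ne q$, this contradicts $p\cdot(s(p)-s(q))>0>q\cdot(s(p)-s(q))$.

(ii) Let $k=\lfloor\log_2M\rfloor$, and let $X$ be uniform on $2^k$ outcomes, viewed as $k$-bit strings. Let $P_l$ be the conditional law of $X$ given its first $l$ bits. Then $\delta(P_l,P_{l-1})=1/2$, and
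$$\sum_{l=1}^k\mathbb E\bigl[P_l\cdot(s(P_l)-s(P_{l-1}))\bigr]=\mathbb E\bigl[s_X(P_k)-s_X(P_0)\bigr]\le1.$$
So some realized pair $(p,q)=(P_l,P_{l-1})$ has $p\cdot(s(p)-s(q))\le1/k=4\delta(p,q)^2/k$. ∎

By (ii), the constant that LWS or RP-SWME can achieve in (8) tends to zero as $M$ grows, whichever scoring rule is used.

CLW also gives up little at any single profile. With the Brier rule, a truthful agent in LWS expects $w_i\sum_jv_j\cdot\frac12\|p_i-\hat p_j\|_2^2$. The positive and negative parts of $p-q$ each sum to $\delta(p,q)$, so $\frac12\|p-q\|_2^2\le\delta(p,q)^2$. Hence CLW always gives him at least $1-\varepsilon$ times as much.

### 8.2 How much randomness is necessary

Chen et al. (2018) designed RP-SWME partly to avoid the variance of a winner-take-all lottery. We show that, in the worst case, our properties leave no such option.

Both proofs below use the reports $\pi(u)$, $u\in(0,1)$, which put mass $u$ on outcome 0 and spread the rest evenly. We identify $\pi(u)$ with $u$. For a contract $A$, put
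$$a_i=A_i(0),\qquad b_i=\frac1{M-1}\sum_{x\ne0}A_i(x).$$
At given reports, the expected net payoff of account $i$ under belief $r$ is the affine function
$$\ell_i(r)=r\,\mathbb E a_i+(1-r)\,\mathbb E b_i-w_i.$$
By Lemma 1(i), a contract with no profitable side bet satisfies
$$u_i>u_j\ \text{ and }\ a_j>0\quad\Longrightarrow\quad b_i=0.\tag{10}$$

**Theorem 4.** *Let a mechanism, defined for all numbers of agents, be IR, WIC, EBB, anonymous, strongly sybilproof and ex-post Pareto optimal. Fix $M,N\ge2$, positive wagers and $\eta\in(0,1)$. Then there are pairwise distinct full-support reports at which, for every agent $i$,*
$$\Pr\bigl[A_i(x)\ge(1-\eta)W\text{ for all }x\bigr]\ge v_i-\eta.$$

*Proof.* Fix $\gamma>0$, to be chosen at the end.

*Step 1: two agents.* Fix two wagers. At reports $(u,u')$, let $y(u,u')$ be the slope of $\ell_1$, and let $U=\ell_1(u)$ and $V=\ell_2(u')$. IR and WIC give $U,V\ge0$. EBB gives $\ell_2=-\ell_1$, so
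$$U+V=(u-u')\,y(u,u').$$
For every $r\in(0,1)$, WIC gives
$$U(u,u')\ge U(r,u')+(u-r)\,y(r,u'),\qquad V(u,u')\ge V(u,r)+(r-u')\,y(u,r).\tag{11}$$
Add each inequality to its copy with the true and false reports exchanged. This shows that $y$ is nondecreasing in its first argument and nonincreasing in its second.

Take any interval, and let $m\ge0$ be the infimum of $y(u,u')$ over $u>u'$ in it. Letting $r\downarrow u'$ and $r\uparrow u$, respectively, in (11) gives $U,V\ge(u-u')m$. Hence $y(u,u')\ge2m$ for all such pairs, and so $m=0$.

Choose a pair $u>u'$ with $y\le\gamma$. By monotonicity, the same bound holds for all decreasing pairs in $[u',u]$. Repeat the argument inside this subinterval with the agents exchanged. We obtain a closed interval of positive length on which
$$V(u,u')\le\gamma|u-u'|.\tag{12}$$

*Step 2: $N$ agents.* Apply Step 1 successively to the wager pairs $(w_i,W-w_i)$. This gives one interval $K$ on which (12) holds for all $N$ two-agent games. Choose reports $u_1>\dots>u_N$ in $K$.

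The accounts other than $i$ could belong to a single agent with wager $W-w_i$ and belief $r\in K$. Their total expected net payoff would be $-\ell_i(r)$. Strong sybilproofness (or WIC, if $N=2$) and (12) therefore give $\ell_i\ge-\gamma|K|$ on $K$. Since $\sum_i\ell_i=0$, we also have $\ell_i\le(N-1)\gamma|K|$ on $K$. As $\ell_i$ is affine,
$$|\mathbb E[a_i-b_i]|\le N\gamma,\qquad\mathbb E b_i=w_i+\ell_i(0)\ge w_i-2N\gamma.\tag{13}$$

*Step 3: the realized contract.* Let $k$ be the largest index with $a_k>0$. Then $a_j=0$ for $j>k$, and by (10), $b_i=0$ for $i<k$. Put $D_l=\sum_{i\le l}(a_i-b_i)$. For $l<k$ this equals $\sum_{i\le l}a_i$, and for $l\ge k$ it equals $\sum_{i>l}b_i$. Thus every $D_l$ is nonnegative, $D_{k-1}=W-a_k$, and $D_k=W-b_k$. So $D=\sum_{l=0}^ND_l$ satisfies
$$D\ge(W-a_k)+(W-b_k),\qquad \mathbb E D\le N^3\gamma,$$
where the second bound uses (13).

We have $\sum_x(W-A_k(x))\le MD$. By Markov's inequality, agent $k$ receives at least $(1-\eta)W$ under all outcomes, except with probability at most $MN^3\gamma/(\eta W)$. Also $b_i\le W\,\mathbf 1[k=i]+D$, so (13) gives
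$$\Pr[k=i]\ge v_i-(2N+N^3)\gamma/W.$$
Taking $\gamma$ small completes the proof. ∎

As $\eta\to0$, the variance of agent $i$'s payoff at these reports approaches $w_i(W-w_i)$, the variance of a raffle. For small $\eta$ there are two further consequences.

- Each agent sometimes draws a contract that loses money under every outcome. So IR cannot be required on every draw.
- All agents have positive expected payoffs under all outcomes, although their reports differ. So the *expected* contract admits a profitable side bet, and Pareto optimality cannot be moved from the draws to their average.

Incentive compatibility cannot be required on every draw either, unless strictness is given up.

**Theorem 5.** *Suppose a mechanism draws a deterministic WIC mechanism independently of the reports and then runs it. If it is EBB and ex-post Pareto optimal, then it is not SIC, for any $M,N\ge2$ and any positive wagers.*

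*Proof.* Let all agents except agent 1 report $1/4$. Compare the reports $1/2$ and $3/4$ of agent 1 under the same draw. By (10) and EBB, both almost surely give a pair $(a_1,b_1)$ with $b_1=0$ or $a_1=W$. Any two such pairs are comparable coordinatewise. If they differed, both beliefs would strictly prefer the larger pair, contradicting WIC for that draw. So they coincide almost surely, and agent 1 is indifferent between the two reports. ∎

## 9 Conclusion

The Pareto optimality in the main theorems of Chen, Liu and Wang can be strengthened from a condition on the support of the payoffs to the absence of profitable side bets on every draw. This holds for any finite number of outcomes and costs none of their other properties. For binary events it is enough to couple the lotteries of LWS. For more outcomes, bounded score differences cannot do it, and the clipped-log bet takes their place.

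Our no-arbitrage guarantee, like theirs, concerns realized payoffs. We leave open whether, for three or more outcomes, the properties of Theorem 2 are also compatible with the absence of arbitrage in expected payoffs.

## References

- Aziz, H., Freeman, R., Shah, N., and Vaish, R. (2024). Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*.
- Bu, X., and Tao, B. (2024). Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv:2407.13634.
- Chen, Y., Devanur, N. R., Pennock, D. M., and Vaughan, J. W. (2014). Removing arbitrage from wagering mechanisms. *ACM EC*.
- Chen, Y., Liu, Y., and Wang, J. (2018). Randomized wagering mechanisms. arXiv:1809.04136.
- Cummings, R., Pennock, D. M., and Vaughan, J. W. (2016). The possibilities and limitations of private prediction markets. *ACM EC*.
- Freeman, R., and Pennock, D. M. (2018). An axiomatic view of the parimutuel consensus wagering mechanism. *IJCAI*.
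- Freeman, R., Pennock, D. M., and Vaughan, J. W. (2017). The double clinching auction for wagering. *ACM EC*.
- Freeman, R., Witkowski, J., Vaughan, J. W., and Pennock, D. M. (2024). An equivalence between fair division and wagering mechanisms. *Management Science*.
- Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*.
- Hagerty, K. M., and Rogerson, W. P. (1987). Robust trading mechanisms. *Journal of Economic Theory*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*.
- Kilgour, D. M., and Gerchak, Y. (2004). Elicitation of probabilities using competitive scoring rules. *Decision Analysis*.
- Lambert, N. S., et al. (2008). Self-financed wagering mechanisms for forecasting. *ACM EC*.
- Lambert, N. S., et al. (2015). An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*.
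- Luo, Y., Pennock, D. M., and Wang, X. (2026). Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389.
- Myerson, R. B., and Satterthwaite, M. A. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory*.
- Schervish, M. J. (1989). A general method for comparing probability assessors. *Annals of Statistics*.
- Schummer, J. (1997). Strategy-proofness versus efficiency on restricted domains of exchange economies. *Social Choice and Welfare*.
- Witkowski, J., Freeman, R., Vaughan, J. W., Pennock, D. M., and Krause, A. (2018). Incentive-compatible forecasting competitions. *AAAI*.
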